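\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\RV}{\mathrm{RV}}

\title{The Logan--Mallows--Rice--Shepp converse\\ for self-normalized sums of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ vectors in $\RR^d$ or in a separable Banach space, and let $T_m=\sum_{i\le m}\xi_i/(\sum_{i\le m}\|\xi_i\|^p)^{1/p}$. For every finite $p>0$, $p\neq1$, we find all distributions for which $T_m$ converges in law to a limit that is not identically zero. Apart from a Gaussian case, which occurs only for $p=2$, the distribution must be regularly varying with index $0\le\alpha<\min(p,2)$, and the limit determines $\alpha$ and the normalized spectral measure. No moment or symmetry assumption is made. On the real line with $p=2$, the characterization is the theorem of Chistyakov and G\"otze, which settled a conjecture of Logan, Mallows, Rice and Shepp. For $p=1$, a non-constant limit forces regular variation in Hilbert spaces, and this implication fails for every norm that is not strictly convex.
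\end{abstract}

\medskip
\noindent\textit{AMS Classifications:} 60F05, 60E07, 60B12, 62G32.

\smallskip
\noindent\textit{Key words and phrases:} self-normalized sums, regular variation, spectral measure, domains of attraction, Tauberian theorems

\section{Introduction}

Let $\xi$ be a random vector in a real separable Banach space $\BB$, for example in $\RR^d$. We write $R=\|\xi\|$ and $G(x)=\PP\{R>x\}$, and we always assume $G(0)>0$. The unit sphere of $\BB$ is denoted by $\mathbb S$, and $\Rightarrow$ stands for weak convergence.

\begin{definition}\label{defrv}
Let $\alpha\ge0$ and let $\sigma$ be a probability measure on $\mathbb S$. We write $\xi\in\RV(\alpha,\sigma)$ if $x^\alpha G(x)$ is slowly varying at infinity and
\[
\PP\{\xi/R\in\cdot\mid R>x\}\Rightarrow\sigma\quad\text{as }x\to\infty .
\]
The vector $\xi$ is then regularly varying, with tail index $\alpha$ and spectral measure $\sigma$.
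\end{definition}

Thus the spectral measure is normalized, and the value $\alpha=0$ is allowed. In $\RR^d$, regular variation with $0<\alpha<2$ describes the domains of attraction of the non-Gaussian stable laws \cite{Rvaceva}. In a Banach space it remains a necessary condition \cite{AG}.

The grouping method of Davydov, Paulauskas and Ra\v ckauskas \cite{DPR,Paulauskas}, extended by Liu \cite{Liu} to the spectral measure of any regularly varying law in $\RR^d$, estimates $\alpha$ and $\sigma$ as follows. The sample is cut into groups of size $m$. From each group one keeps the ratio of the two largest norms and the direction of the largest vector. These statistics do not change when the group is rescaled. Consequently they have limit laws as $m\to\infty$, and the unknown slowly varying function never has to be estimated.

In this method regular variation is a hypothesis. We ask whether it can be deduced from the existence of a limit law for one scale-free statistic. The direction of the largest vector is not enough, since its law does not depend on $m$ when $R$ and $\xi/R$ are independent. We consider instead the self-normalized sum of the group. For $0<p<\infty$ put
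\begin{equation}\label{defT}
S_m=\sum_{i=1}^m\xi_i,\qquad V_m=\Big(\sum_{i=1}^m R_i^p\Big)^{1/p},\qquad T_m=\frac{S_m}{V_m},
\end{equation}
where the $\xi_i$ are independent copies of $\xi$, $R_i=\|\xi_i\|$ and $0/0=0$.

On the real line, Logan, Mallows, Rice and Shepp \cite{LMRS} computed the limit of $T_m$ under stable attraction. LePage, Woodroofe and Zinn \cite{LWZ} obtained it from the lemma on order statistics that also underlies \cite{Liu}. For $p=2$, where $T_m$ is equivalent to Student's statistic, it was conjectured in \cite{LMRS} that there are no other non-trivial limits. Gin\'e, G\"otze and Mason \cite{GGM} proved the converse for a normal limit, and Chistyakov and G\"otze proved the whole conjecture.

\begin{thma}[\cite{CG}]
Let $\BB=\RR$ and $p=2$. Then $T_m\Rightarrow Z$ for some $Z$ with $\PP\{|Z|=1\}<1$ if and only if $\xi$ is attracted to a stable law of some index $\alpha\in(0,2]$ and the following holds. If $\alpha>1$, then $\EE\xi=0$. If $\alpha=1$, then the attracting law is Cauchy and $m\EE\sin(\xi/b_m)$ has a finite limit, where $b_m$ are the norming constants.
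\end{thma}

For vectors the direct part is known, even for dependent data; see \cite{MMW} and its references. The converse does not follow from Theorem A by applying a linear functional $\ell$, because the denominator of $\ell(T_m)$ is built from the norms and not from the $\ell(\xi_i)$. The multivariate converses that we know of concern normalization by the sample covariance matrix and a Gaussian limit. They are due to Gin\'e and G\"otze \cite{GG} for symmetric vectors and to Wang and Zhou \cite{WZ} in general. There are also converse theorems for the ratio of a positive sum to its largest term \cite{Breiman,BT} and for randomly weighted means \cite{Breiman,MZ}. To our knowledge, the converse for $T_m$ with a general limit has not been obtained in dimension greater than one, nor on the line for general $p$.

We prove it for every finite $p\neq1$ in every separable Banach space, provided the limit is not identically zero (Theorem \ref{main}). For $p=1$ we prove it in Hilbert spaces, provided the limit is not constant (Theorem \ref{mainone}). In particular, all finite $p$ are covered in Euclidean space. In these cases the limit is either Gaussian, with $p=2$, or comes from a regularly varying law whose parameters it determines.

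The main argument, for $p>1$, does not use Theorem A. It studies the function
\[
\Psi(u,r)=\EE\big[1-e^{ur\ell(\xi)-(rR)^p}\big].
\]
Convergence of $T_m$ implies that, asymptotically as $r\to0$, a change of $u$ acts on $\Psi$ as a rescaling of $r$. Since $\Psi$ is concave and entire in $u$, this relation can be continued up to a value $u_0$ at which the limit vanishes at all scales simultaneously. The zero is simple, and linearization at $u_0$ yields a power law.

Several of our tools are borrowed. The joint transform of $(S_m,V_m^p)$ and its integration over the scale go back to \cite{LMRS} and are also used in \cite{CG}. The bounds that we draw from tightness adapt those of \cite{GGM,Griffin}. For $p<1$ we use an approximate form of the Tauberian argument of \cite{Breiman,BT}, and for $p=1$ a second moment computation in the spirit of \cite{MZ}.

Two examples explain the restrictions in our theorems.

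\begin{example}
If $p<2$ and $\xi$ is a symmetric vector in $\RR^d$ with $\EE R^p<\infty$, then $T_m\to0$ by the Marcinkiewicz--Zygmund law. If $p=1$ and $\EE R<\infty$, then $T_m\to\EE\xi/\EE R$. Such limits do not imply regular variation.
\end{example}

\begin{example}\label{flat}
Let $p=1$, and suppose that $\mathbb S$ contains a segment with endpoints $e_1\neq e_2$. Take independent positive variables $\eta_1,\eta_2,\zeta$ with $\EE e^{-r\eta_j}=e^{-\sqrt r}$ and $\PP\{\zeta=4^k\}=2^{-k}$, $k\ge1$. Put
\[
\xi=\zeta^2(\eta_1e_1+\eta_2e_2).
\]
The norm is additive on the cone spanned by $e_1,e_2$, so $V_m=\|S_m\|$. Given $\zeta_1,\ldots,\zeta_m$, the sum $S_m$ is distributed as $(\sum_i\zeta_i)^2(\eta_1e_1+\eta_2e_2)$. Hence, for every $m$, $T_m$ has the law of the non-constant vector $(\eta_1e_1+\eta_2e_2)/(\eta_1+\eta_2)$.

On the other hand, $1-\EE e^{-rR}=1-\EE e^{-2\sqrt r\,\zeta}$ is of exact order $r^{1/4}$ as $r\to0$. If $G$ were regularly varying, this function would be regularly varying too, with index $1/4$. By Karamata's Tauberian theorem, $\PP\{\zeta>x\}$ would then be regularly varying. This is false, because it is halved at each point $4^k$.
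\end{example}

Section \ref{sconv} contains the characterization, and Section \ref{sid} shows how the limit determines the parameters. The auxiliary results are proved in Section \ref{sproofs}.

\section{The convergence of self-normalized sums}\label{sconv}

The behaviour of the norm will be described by the continuous, strictly increasing function
\[
\phi(r)=\EE\big[1-e^{-(rR)^p}\big],\qquad r>0 .
\]
We use two classical facts.
\begin{itemize}
\item[(K)] Let $0\le\alpha<p$. The function $\phi$ is regularly varying at zero with index $\alpha$ if and only if $G$ is regularly varying at infinity with index $-\alpha$. In that case $\phi(1/x)\sim\Gamma(1-\alpha/p)G(x)$. This is \cite[Cor.~8.1.7]{BGT} applied to $R^p$.
\item[(L)] If $a_m\to\infty$ and $S_m/a_m\Rightarrow Y$, then $Y$ is infinitely divisible. If $\nu$ is its L\'evy measure, then $m\PP\{\xi/a_m\in\cdot\}$ converges weakly to $\nu$ on $\{\|x\|>\delta\}$, for every $\delta>0$ with $\nu\{\|x\|=\delta\}=0$ \cite[Ch.~3]{AG}.
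\end{itemize}
Our basic hypothesis is the following.
\begin{itemize}
\item[(H)] $T_m\Rightarrow Z$. If $p\neq1$, then $\PP\{Z\neq0\}>0$. If $p=1$, then $\BB$ is a Hilbert space and $Z$ is not almost surely constant.
\end{itemize}

We need three auxiliary results. The first contains the main difficulty.

\begin{proposition}\label{radial}
Under {\rm(H)}, the function $\phi$ is regularly varying at zero with some index $\alpha\in[0,p]$.
\end{proposition}

The other two pass from the norm to the vector, for $\alpha>0$ and $\alpha=0$ respectively. They hold for all finite $p$ and all $\BB$.

\begin{proposition}\label{joint}
Suppose that $T_m\Rightarrow Z$ and that $\phi$ is regularly varying at zero with index $\alpha>0$. For large $m$ define $a_m$ by $m\phi(1/a_m)=1$. Then
\[
(S_m/a_m,\,V_m/a_m)\Rightarrow(Y,W),\qquad \EE e^{-(sW)^p}=e^{-s^\alpha}\quad(s>0).
\]
The law of $(Y,W)$ depends only on $p$, $\alpha$ and the law of $Z$.
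\end{proposition}

\begin{lemma}\label{slow}
Suppose that $G$ is slowly varying. Then $T_m$ converges in law if and only if $\xi\in\RV(0,\sigma)$ for some $\sigma$, and the limit law is $\sigma$.
\end{lemma}

We postpone the three proofs to Section \ref{sproofs} and derive the main theorem.

\begin{thm}\label{main}
Let $\BB$ be a separable Banach space and let $0<p<\infty$, $p\neq1$. Then $T_m\Rightarrow Z$ for some $Z$ with $\PP\{Z\neq0\}>0$ if and only if one of the following holds:
\begin{itemize}
\item[\rm(a)] $\xi\in\RV(0,\sigma)$ for some $\sigma$;
\item[\rm(b)] $\xi\in\RV(\alpha,\sigma)$ for some $\sigma$ and some $0<\alpha<\min(p,2)$, and $S_m/b_m$ converges in law, where $mG(b_m)\to1$;
\item[\rm(c)] $p=2$, and there are constants $a_m$ such that $V_m/a_m\to1$ in probability and $S_m/a_m$ converges in law to a non-zero centered Gaussian vector.
\end{itemize}
\end{thm}

\begin{proof}
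\emph{Necessity.} We use only (H), so the argument also covers $p=1$. Let $\alpha$ be given by Proposition \ref{radial}. If $\alpha=0$, then (K) and Lemma \ref{slow} give (a).

Let $\alpha>0$ and apply Proposition \ref{joint}. We have $W>0$ almost surely and $Y/W$ has the law of $Z$, so $Y$ is not identically zero. The sequence $a_m$ is regularly varying with index $1/\alpha$. Hence the sum of $k$ independent copies of $Y$ is distributed as $k^{1/\alpha}Y$. Thus $Y$ is strictly $\alpha$-stable, $\alpha\le2$, and its L\'evy measure $\nu$ is homogeneous and charges no sphere.

Suppose that $\alpha<p$. By (K), $G$ is regularly varying and $mG(a_m)$ has a positive limit. By (L), $\nu\neq0$, so $\alpha<2$. Also by (L), $\PP\{\xi/R\in\cdot\mid R>a_m\}$ converges to the normalized angular part $\sigma$ of $\nu$. Since $G(a_{m+1})/G(a_m)\to1$, the same holds with $x\to\infty$ in place of $a_m$. Finally $b_m/a_m$ has a positive finite limit, and we obtain (b).

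Suppose that $\alpha=p$. Then $W=1$, and
\[
\EE\big(1-e^{-(rR)^p}\big)^2=2\phi(r)-\phi(2^{1/p}r)=o(\phi(r)).
\]
Therefore $G(1/r)=o(\phi(r))$, and $\nu=0$ by (L). So $Y$ is Gaussian, possibly degenerate. As it is non-zero and strictly $p$-stable, either $p=2$ and $Y$ is centered, or $p=1$ and $Y$ is constant. The second possibility is excluded by (H), and the first is (c).

\emph{Sufficiency.} Case (a) follows from Lemma \ref{slow}, and case (c) is immediate. In case (b) let $S_m/b_m\Rightarrow Y$. By (L), $Y$ is not identically zero. By (K), $V_m/b_m$ converges in law to a positive variable $W$. For $\ell\in\BB^*$ and $\lambda\ge0$ write
\begin{align*}
m\EE\big[1-e^{i\ell(\xi)/b_m-\lambda(R/b_m)^p}\big]
={}&m\EE\big[1-e^{i\ell(\xi)/b_m}\big]\\
&+m\EE\big[e^{i\ell(\xi)/b_m}(1-e^{-\lambda(R/b_m)^p})\big].
\end{align*}
The first term converges because $\ell(S_m)/b_m$ converges in law. In the second term, the part where $R>\delta b_m$ converges by regular variation. The remaining part has upper limit $O(\delta^{p-\alpha})$ in modulus, by Karamata's theorem. Thus the tight sequence $(S_m/b_m,V_m/b_m)$ has only one limit point, and $T_m\Rightarrow Y/W$.
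\end{proof}

\begin{remark}
In $\RR^d$ the classical convergence criteria \cite{Rvaceva,AG} make the conditions explicit. In (b), the convergence of $S_m/b_m$ is automatic if $\alpha<1$. It means $\EE\xi=0$ if $\alpha>1$, and it means that $mb_m^{-1}\EE[\xi;R\le b_m]$ converges if $\alpha=1$. For $p=2$, condition (c) means that $\EE[R^2;R\le x]$ is slowly varying, $\EE\xi=0$, and the matrices $\EE[\xi\xi^{\top};R\le x]/\EE[R^2;R\le x]$ converge as $x\to\infty$.
\end{remark}

For the remaining exponent the answer depends on the norm.

\begin{thm}\label{mainone}
Let $p=1$.
\begin{itemize}
\item[\rm(i)] If $\xi\in\RV(\alpha,\sigma)$ with $0\le\alpha<1$, then $T_m$ converges in law.
\item[\rm(ii)] If $\BB$ is a Hilbert space and $T_m$ converges in law to a non-constant limit, then $\xi\in\RV(\alpha,\sigma)$ for some $\sigma$ and some $0\le\alpha<1$.
\item[\rm(iii)] If the norm of $\BB$ is not strictly convex, there is a vector $\xi$ which is not regularly varying and for which $T_m$ has a non-constant limit in law.
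\end{itemize}
\end{thm}

\begin{proof}
For $0<\alpha<1$, regular variation implies that $S_m/b_m$ converges in law \cite[Th.~4.7]{DMZ}. So (i) follows from the sufficiency part above, which did not use $p\neq1$. Statement (ii) follows from the necessity part, and (iii) is Example \ref{flat}.
\end{proof}

\begin{remark}
We do not know whether (ii) holds for all strictly convex norms.
\end{remark}

\section{The identification of parameters}\label{sid}

For $k\ge1$ and $\ell\in\BB^*$ put
\begin{equation}\label{defgamma}
c_k=\int_0^\infty y^{k-1}e^{-y^p}dy=\frac{\Gamma(k/p)}{p},\qquad
\gamma(u)=\sum_{k\ge1}\frac{c_k}{k!}\,\EE[\ell(Z)^k]\,u^k .
\end{equation}
For $p>1$ the series converges near zero, by Lemma \ref{expo} below.

\begin{thm}\label{ident}
Assume {\rm(H)}, and let $\alpha$ be the index in Proposition \ref{radial}. It equals $2$ in the Gaussian case and is the tail index otherwise. The law of $Z$ determines $\alpha$ as follows.
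\begin{itemize}
\item[\rm(i)] Let $p>1$. Then $\alpha=0$ if and only if $Z$ is bounded. Otherwise, take any $\ell$ with $\PP\{\ell(Z)\neq0\}>0$. Then $\alpha$ is the only positive number for which $e^{-\alpha\gamma}$ extends to an entire function having a simple zero.
\item[\rm(ii)] If $p=1$, then $\alpha=(1-\EE\|Z\|^2)/(1-\|\EE Z\|^2)$.
\item[\rm(iii)] If $p<1$, then
\[
\alpha=-p\lim_{\lambda\to\infty}\frac{\log\EE\exp\{-\lambda(\|Z\|^{-p}-1)\}}{\log\lambda}.
\]
\end{itemize}
Outside the Gaussian case, the law of $Z$ also determines $\sigma$.
\end{thm}

\begin{proof}
The proof of Proposition \ref{radial} gives (iii), and it gives the descriptions in (i) and (ii) when $\alpha>0$. In particular, if $p>1$ and $\alpha>0$, then $\gamma$ is not entire, so $Z$ is unbounded. If $\alpha=0$, then $Z$ has law $\sigma$ by Lemma \ref{slow}. Thus $\|Z\|=1$, which completes (i) and (ii). If $0<\alpha<p$, Proposition \ref{joint} determines the law of $Y$, hence its L\'evy measure and $\sigma$.
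\end{proof}

We now return to the grouping method. Fix $\rho\in(0,1)$. From the first $N$ observations form $n=[N^\rho]$ disjoint groups of size $m=[N/n]$. Let $T_{m,i}$ be the statistic \eqref{defT} of the $i$th group, and put $\hat\mu_N=n^{-1}\sum_{i\le n}\delta_{T_{m,i}}$. For this statistic the consistency argument of \cite{Liu} can be reversed.

\begin{corollary}
Let $p\neq1$. The measures $\hat\mu_N$ converge weakly, almost surely, to a non-random law $\mu\neq\delta_0$ if and only if one of the conditions {\rm(a)--(c)} of Theorem \ref{main} holds. In cases {\rm(a)} and {\rm(b)}, $\mu$ determines $\alpha$ and $\sigma$.
\end{corollary}

\begin{proof}
For bounded continuous $\chi$, Hoeffding's inequality and the Borel--Cantelli lemma give $\int\chi\,d\hat\mu_N-\EE\chi(T_m)\to0$ almost surely. Countably many such functions determine weak convergence. The group size tends to infinity and increases by at most one at each step, so it takes all large integer values. Hence $\hat\mu_N\Rightarrow\mu$ almost surely if and only if the laws of $T_m$ converge to $\mu$. Apply Theorems \ref{main} and \ref{ident}.
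\end{proof}

\section{Proofs}\label{sproofs}

\noindent\textit{Preliminary remarks}

\smallskip
The letter $C$ denotes constants that do not depend on $r$, $s$ or $t$. Concavity of $1-e^{-y}$ gives
\begin{equation}\label{elem}
\EE\min(1,(rR)^p)\le2\phi(r),\qquad \phi(rs)\le s^p\phi(r)\quad(s\ge1).
\end{equation}

Put $f_r(s)=\phi(rs)/\phi(r)$. As a function of $\lambda=s^p$, it is increasing and concave. It extends holomorphically to $\operatorname{Re}\lambda>0$, where it is bounded by $2\max(2,|\lambda|)$. By Montel's theorem, every sequence $r\to0$ has a subsequence along which $f_r$ converges locally uniformly on $(0,\infty)$, with all derivatives. We call the limits $f$ \emph{limit functions}. They are positive and real-analytic, and $f(1)=1$. By monotonicity, concavity in $\lambda$ and analyticity, either $f\equiv1$ or $f'>0$ everywhere. We shall use the following criterion.
\begin{itemize}
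\item[(C)] If every non-constant limit function equals $s^\alpha$, with one and the same $\alpha$, then $\phi$ is regularly varying at zero with index $0$ or $\alpha$.
\end{itemize}
Indeed, $r\mapsto f_r(2)$ is continuous, so its limit points at zero form an interval. This interval lies in $\{1,2^\alpha\}$. Hence there is only one limit function.

Let $\tau(t)$ be a Poisson variable of mean $t$, independent of the sample. Write $S(t)$, $V(t)$, $T(t)$ for the quantities \eqref{defT} with $m=\tau(t)$. If $T_m\Rightarrow Z$, then $T(t)\Rightarrow Z$ as $t\to\infty$. We always have $\|T(t)\|\le\tau(t)$, and $\|T(t)\|\le1$ if $p\le1$.

Karamata's Tauberian theorem \cite[\S1.7]{BGT} will be used in the following form. For a positive measure $\mu$ on $(0,\infty)$ with a finite Laplace transform, and for $j>0$, $c\ge0$,
\begin{equation}\label{karamata}
\lim_{t\to\infty}t^j\!\int e^{-tx}\mu(dx)=c\quad\Longleftrightarrow\quad\lim_{x\to0}\frac{\mu(0,x]}{x^j}=\frac c{\Gamma(j+1)} .
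\end{equation}
Karamata's method of proof also gives the next two variants.

\begin{lemma}\label{tauber}
{\rm(i)} Let $\mu$ be a signed or vector measure on $(0,\infty)$ whose variation satisfies $|\mu|(0,x]\le Cx$ for all $x$. If $t\int e^{-tx}\mu(dx)\to c$ as $t\to\infty$, then
\[
t\int\chi(tx)\,\mu(dx)\to c\int_0^\infty\chi(x)\,dx
\]
for every continuous $\chi$ on $[0,\infty)$ with compact support.

{\rm(ii)} For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\mu\ge0$ and all limit points of $t\int e^{-tx}\mu(dx)$ as $t\to\infty$ lie in $[1-\delta,1+\delta]$, then all limit points of $\mu(0,x)/x$ as $x\to0$ lie in $[1-\varepsilon,1+\varepsilon]$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the linear span of the functions $e^{-jx}$, $j\ge1$. The conclusion of (i) holds on $\mathcal P$. By the Weierstrass theorem, for each $\eta>0$ there is $P\in\mathcal P$ with $|\chi(x)-P(x)|\le\eta e^{-x}$. Since $t\int e^{-tx}|\mu|(dx)\le C$, (i) follows.

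For (ii), choose $P_\pm\in\mathcal P$ with $P_-\le\mathbf 1_{[0,1)}\le P_+$ whose integrals are within $\varepsilon/2$ of one. Take $\delta$ so small that its product with the sum of the moduli of the coefficients of $P_\pm$ is at most $\varepsilon/2$.
\end{proof}

\begin{lemma}\label{local}
Let $K$ be a real or vector $C^1$ function on $(0,\infty)$ such that
\[
\|rK'(r)\|+\int_0^r\|K(w)\|\frac{dw}w\le C\phi(r),\qquad
\lim_{t\to\infty}t\int_0^\infty e^{-t\phi(r)}K(r)\frac{dr}r=c .
\]
If $f_r$ tends to a non-constant $f$ along a sequence $r\to0$, then along this sequence $K(rs)/\phi(r)\to c\,sf'(s)$, locally uniformly in $s>0$.
\end{lemma}

\begin{proof}
Put $e_r(s)=K(rs)/\phi(r)-c\,sf_r'(s)$. These functions are Lipschitz on compact sets, uniformly in $r$. Apply Lemma \ref{tauber}(i), with $t=1/\phi(r)$, to the image of $K(w)\,dw/w$ under $\phi$. It gives
\[
\int_0^\infty\chi(f_r(s))\,e_r(s)\frac{ds}s\to0 .
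\]
Fix $s_0>0$ and a small $\delta>0$. Take a non-zero $\chi\ge0$ with compact support in $(f(s_0-\delta),f(s_0+\delta))$. Eventually $\chi(f_r(s))$ vanishes for $|s-s_0|>\delta$, and its integral against $ds/s$ has a positive limit. Hence $\limsup\|e_r(s_0)\|\le C\delta$. Let $\delta\to0$.
\end{proof}

In the next two lemmas we assume $T_m\Rightarrow Z$. We fix $\ell\in\BB^*$ with $\|\ell\|\le1$ and put $A=\ell(\xi)$, so that $|A|\le R$.

\begin{lemma}\label{apriori}
For all $r>0$,
\begin{equation}\label{trunc}
\big|\EE[rA;rR\le1]\big|+\EE[(rA)^2;rR\le1]\le C\phi(r).
\end{equation}
Let $q:\RR\to\mathbb C$ be a $C^2$ function with $q(0)=0$ and $|q'(a)|+|q''(a)|\le Me^{|a|^p/2}$. Then $K_q(r)=\EE[q(rA)e^{-(rR)^p}]$ satisfies, with $C$ independent of $q$,
\begin{equation}\label{Kq}
|K_q(r)|+\int_0^r|K_q(w)|\frac{dw}w\le CM\phi(r),\qquad r>0 .
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{trunc} is at most $2$, so it suffices to bound its ratio to $\phi(r)$ along any sequence $r\to0$. Put $t=1/\phi(r)$. Form $S'$ and $V'$ as in \eqref{defT} from those $\xi_i$, $i\le\tau(t)$, for which $rR_i\le1$. The event that no vector has been left out is independent of $(S',V')$. By \eqref{elem} its probability is at least $e^{-2}$. Therefore
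\[
\PP\{\|S'\|>xV'\}\le e^2\,\PP\{\|T(t)\|>x\}.
\]
Moreover $\EE(rV')^p\le2$. Thus the variables $r\ell(S')$ are tight. They are compound Poisson, with jumps bounded by one, mean $t\EE[rA;rR\le1]$ and variance $v=t\EE[(rA)^2;rR\le1]$. At a point $y\in[0,1]$ their characteristic function has modulus at most $e^{-vy^2/3}$. Tightness therefore bounds $v$, and then Chebyshev's inequality bounds the mean. This proves \eqref{trunc}.

For $w\le r$, split $K_q(w)$ according to whether $rR>1$ or $rR\le1$. The integrand is at most $MwR\,e^{-(wR)^p/2}$ in modulus. This quantity and its integral against $dw/w$ are bounded by $CM$. So the event $\{rR>1\}$ contributes at most $CMG(1/r)\le2CM\phi(r)$ to the left side of \eqref{Kq}. On $\{rR\le1\}$ we have
\[
\big|q(wA)e^{-(wR)^p}-q'(0)wA\big|\le CM\frac wr\big((rA)^2+(rR)^p\big).
\]
By \eqref{trunc} and \eqref{elem}, this event contributes at most $CM(w/r)\phi(r)$ to $|K_q(w)|$. This gives \eqref{Kq}.
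\end{proof}

For $p>1$ and $u\in\mathbb C$ put
\[
D(u,r)=\EE\big[(e^{urA}-1)e^{-(rR)^p}\big],\qquad\Psi(u,r)=\phi(r)-D(u,r).
\]
Lemma \ref{apriori} with $q(a)=e^{ua}-1$ shows that, for every $B>0$,
\begin{equation}\label{Dbound}
|D(u,r)|+\int_0^r|D(u,w)|\frac{dw}w\le C_B|u|\,\phi(r),\qquad|u|\le B,\ r>0 .
\end{equation}
Fix $u_*>0$ such that $|D(u,r)|\le\phi(r)/2$ for $|u|\le2u_*$ and all $r$.

\begin{lemma}\label{expo}
For every $p$, all moments of $\ell(T(t))$ converge to those of $\ell(Z)$, and $\EE e^{\varepsilon|\ell(Z)|}<\infty$ for some $\varepsilon>0$. If $p>1$ and $-u_*\le u\le u_*$, the series \eqref{defgamma} converges absolutely and
\begin{equation}\label{mellin}
\int_0^\infty\big(e^{-t\Psi(u,r)}-e^{-t\phi(r)}\big)\frac{dr}r\to\gamma(u)\quad\text{as }t\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
For $p\le1$ we have $\|T(t)\|\le1$ and there is nothing to prove. Let $p>1$ and
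\[
g(z)=\int_0^\infty(e^{yz}-1)e^{-y^p}\frac{dy}y=\sum_{k\ge1}\frac{c_k}{k!}z^k .
\]
The substitution $y=rV(t)$ gives
\[
g(u\ell(T(t)))=\int_0^\infty\big(e^{ur\ell(S(t))}-1\big)e^{-(rV(t))^p}\frac{dr}r .
\]
The negative part of the integrand has integral at most $c_1|u|\tau(t)$. We may therefore take expectations under the integral sign, and the left side of \eqref{mellin} equals $\EE g(u\ell(T(t)))$.

For $|u|\le2u_*$ the integrand in \eqref{mellin} is at most $t|D(u,r)|e^{-t\phi(r)/2}$ in modulus. By \eqref{Dbound}, the image of $|D(u,r)|\,dr/r$ under $\phi$ gives mass at most $Cx$ to $(0,x]$. So the integral is bounded uniformly in $t$. Since $g(-x)\ge-c_1x$, we have
\[
g(2z)+g(-2z)\ge\sum_{k\ge2}\frac{c_k}{k!}2^k|z|^k .
\]
All $c_k$ are positive, so the ratio of the right side to $g(|z|)$ tends to infinity with $|z|$. Hence the variables $g(u_*|\ell(T(t))|)$ are uniformly integrable. Up to constant factors, $g(u_*|z|)$ dominates $|z|^k$, $e^{u_*|z|}-1$ and $|g(uz)|$ for $|u|\le u_*$. All the assertions follow.
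\end{proof}

\begin{proof}[Proof of Proposition \ref{radial} for $p>1$]
Choose $\ell$ with $\|\ell\|\le1$ and $\PP\{\ell(Z)\neq0\}>0$. Then $\gamma''(0)>0$, so $\gamma$ is not constant. Let $f_r\to f$ along a sequence $r\to0$, where $f$ is not constant. In view of (C), it suffices to show that $f(s)=s^\alpha$ with $\alpha$ determined by $\gamma$.

\smallskip
\emph{Step 1. Compactness.} The functions
\[
L_r(v,\lambda)=\frac1{\phi(r)}\EE\big[1-e^{vrA-\lambda(rR)^p}\big]
\]
are holomorphic for $v\in\mathbb C$, $\operatorname{Re}\lambda>0$. They are locally bounded, uniformly in $r$. Indeed, on $\{rR>1\}$ the integrand is bounded because $p>1$. On $\{rR\le1\}$ it equals $-vrA+O((rA)^2+(rR)^p)$, and \eqref{trunc} and \eqref{elem} apply. By \eqref{Dbound}, the entire functions
\[
J_r(u)=\frac1{\phi(r)}\int_0^rD(u,w)\frac{dw}w
\]
are also locally bounded, uniformly in $r$. After passing to a subsequence we have, locally uniformly,
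\[
F_r(u,s):=\frac{\Psi(u,rs)}{\phi(r)}=L_r(us,s^p)\to F(u,s),\qquad J_r(u)\to J(u).
\]
Here $J$ is entire. The function $F$ is real-analytic on $\RR\times(0,\infty)$, entire in $u$, and concave in real $u$. By \eqref{Dbound},
\begin{equation}\label{Fbound}
|F(u,s)-f(s)|\le C_B|u|f(s),\qquad u\in\mathbb C,\ |u|\le B,\ s>0,
\end{equation}
and the same bound holds for $F_r$ and $f_r$.

\smallskip
\emph{Step 2. Two functional equations.} Put $h(u)=e^{-\gamma(u)}$. We show that for real $u$ near zero
\begin{equation}\label{fe}
F(u,s)=f(h(u)s)\quad(s>0),\qquad J(u)=\int_{h(u)}^1f(s)\frac{ds}s .
\end{equation}
All integrals between two limits are oriented. For real $u$ with $|u|\le u_*$ let
\[
k(x)=\int_0^\infty\big(\mathbf 1\{\Psi(u,w)<x\}-\mathbf 1\{\phi(w)<x\}\big)\frac{dw}w .
\]
Since $\Psi\ge\phi/2$, Fubini's theorem and \eqref{Dbound} show that $k$ is defined almost everywhere and
\[
\int_0^x|k(y)|\,dy\le\int_{\{\phi(w)\le2x\}}|D(u,w)|\frac{dw}w\le Cx .
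\]
The left side of \eqref{mellin} equals $t\int e^{-tx}k(x)\,dx$. Lemma \ref{tauber}(i) with $t=1/\phi(r)$ now gives, for continuous $\chi$ with compact support in $[0,\infty)$,
\begin{equation}\label{test}
\int_0^\infty\int_{F_r(u,s)}^{f_r(s)}\chi(x)\,dx\,\frac{ds}s\to\gamma(u)\int_0^\infty\chi(x)\,dx .
\end{equation}

Choose $x_1,x_2$ with $1<x_1<f(2)<x_2<f(3)$. Let $|u|\le\min(1,u_*)$ be so small that
\[
1+C_1|u|<x_1,\qquad(1-C_1|u|)f(3)>x_2,\qquad\partial_sF(u,s)>0\ \text{ on }[1,3],
\]
where $C_1$ is the constant of \eqref{Fbound} for $B=1$. Let $\chi=1$ on $[0,x_1]$ and $\chi=0$ on $[x_2,\infty)$. In \eqref{test} the range $s\le1$ contributes exactly $J_r(u)$, and the range $s\ge3$ eventually contributes nothing. In the limit,
\begin{equation}\label{testlim}
J(u)+\int_1^3\int_{F(u,s)}^{f(s)}\chi(x)\,dx\,\frac{ds}s=\gamma(u)\int_0^\infty\chi(x)\,dx .
\end{equation}

For $x\in[x_1,x_2]$ let $s_u(x)\in(1,3)$ be the solution of $F(u,s)=x$. We may add to $\chi$ any continuous $\chi_0$ supported in $[x_1,x_2]$. Subtracting the two instances of \eqref{testlim} gives
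\[
\int\chi_0(x)\log\frac{s_u(x)}{s_0(x)}\,dx=\gamma(u)\int\chi_0(x)\,dx .
\]
Hence $s_0(x)=h(u)s_u(x)$. This is the first equation in \eqref{fe} for $s$ in an interval, and so for all $s>0$ by analyticity.

Now put $X(x)=\int_0^x\chi$ and $h=h(u)$. The double integral in \eqref{testlim} becomes
\[
\int_{3h}^3X(f(s))\frac{ds}s-\int_h^1X(f(s))\frac{ds}s=\gamma(u)X(\infty)-\int_h^1f(s)\frac{ds}s,
\]
because $f(3h)=F(u,3)>x_2$ and $f(h)=F(u,1)<x_1$. This gives the second equation in \eqref{fe}.

\smallskip
\emph{Step 3. The common zero.} By \eqref{fe}, the concave analytic function $F(\cdot,1)$ is not constant. Replacing $u$ by $-u$ if necessary, we may assume $\partial_uF(0,1)\le0$. Then $F(\cdot,1)$ decreases strictly from $1$ to $-\infty$ on $[0,\infty)$. Let $u_0>0$ be the point where it equals $f(0+)$.

The formula $h(u)=f^{-1}(F(u,1))$ continues $h$ analytically to $[0,u_0)$, and $h(u)\downarrow0$ as $u\uparrow u_0$. Both equations in \eqref{fe} persist on $[0,u_0)$, since their two sides are analytic in $u$. Let $u\uparrow u_0$. The second equation gives $\int_0^1f(s)\,ds/s=J(u_0)<\infty$, so $f(0+)=0$. The first equation then gives
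\[
F(u_0,s)=0\quad\text{for all }s>0 .
\]

Put $c(s)=-\partial_uF(u_0,s)$. By concavity, $c(s)\ge f(s)/u_0>0$. By \eqref{Fbound} and Cauchy's estimate, $|\partial_u^2F(u,s)|\le Cf(s)$ for $0\le u\le u_0$ and all $s>0$. With $h_\varepsilon=h(u_0-\varepsilon)$, Taylor's formula yields
\begin{equation}\label{linear}
f(h_\varepsilon s)=\varepsilon\,c(s)\,(1+O(\varepsilon))\quad\text{as }\varepsilon\downarrow0,\text{ uniformly in }s>0 .
\end{equation}
For fixed $s$ this shows that $f(ys)/f(y)\to c(s)/c(1)$ as $y\to0$. The limit is multiplicative and continuous in $s$, so $c(s)=c(1)s^\alpha$ for some $\alpha$.

We now use the uniformity in \eqref{linear}. Take $s=w/h_\varepsilon$ and $s=1/h_\varepsilon$, and divide. This gives $f(w)=w^\alpha(1+O(\varepsilon))$, hence $f(w)=w^\alpha$ for all $w>0$. Here $\alpha>0$ because $f$ is increasing, and $\alpha\le p$ by \eqref{elem}.

\smallskip
\emph{Step 4. Uniqueness of the exponent.} Near zero, $e^{-\alpha\gamma(u)}=F(u,1)$. So $e^{-\alpha\gamma}$ extends to an entire function $\Phi_1$ having a simple zero. Suppose that $e^{-\beta\gamma}$, $\beta>0$, also extends to an entire function $\Phi_2$ having a simple zero. Then $\Phi_2'/\Phi_2=(\beta/\alpha)\Phi_1'/\Phi_1$ as meromorphic functions. The residues of a logarithmic derivative are integers. Thus $\beta/\alpha$ and $\alpha/\beta$ are both integers, and $\beta=\alpha$. So $\alpha$ is determined by $\gamma$, and (C) applies.
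\end{proof}

\begin{proof}[Proof of Proposition \ref{radial} for $p<1$]
Here $\|T(t)\|$ is close to one only when one term dominates. On $\{V(t)>0\}$ put
\[
w_i=\Big(\frac{R_i}{V(t)}\Big)^p,\qquad\Delta=\frac1{\max_iw_i}-1,\qquad U=\|T(t)\|^{-p}-1 .
\]
Set $\Delta=U=\infty$ if $V(t)=0$. Since $\|T(t)\|\le\sum_iw_i^{1/p}\le(\max_iw_i)^{1/p-1}$, we have
\begin{equation}\label{UD}
1+U\ge(1+\Delta)^{1-p}.
\end{equation}
Also $\|S(t)\|/\max_iR_i$ differs from one by at most $\Delta^{1/p}$. Hence $U=\Delta+O(\Delta^{1/p})$ for small $\Delta$. Together with \eqref{UD}, this shows that for each $\eta\in(0,1)$ there is a constant $c\in(0,1]$ such that
\begin{equation}\label{UD2}
(1-\eta)U\le\Delta\le(1+\eta)U\quad\text{whenever }\min(U,\Delta)\le c .
\end{equation}

For $\lambda\ge1$ let $\Sigma_\lambda=\sum_ie^{-\lambda(1/w_i-1)}$, the sum being over $i\le\tau(t)$ with $R_i>0$. Apart from one maximal weight, all weights satisfy $w_i\le1/2$, and their terms are at most $2w_ie^{-\lambda}$. Therefore
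\begin{equation}\label{Sigma}
e^{-\lambda\Delta}\le\Sigma_\lambda\le e^{-\lambda\Delta}+2e^{-\lambda}.
\end{equation}
By the Mecke formula for Poisson processes,
\begin{equation}\label{mecke}
\Lambda_t(\lambda):=\EE\Sigma_\lambda=t\,\EE\big[e^{-t\phi(\lambda^{1/p}/R)};R>0\big].
\end{equation}
Let $\Lambda^+(\lambda)$ and $\Lambda^-(\lambda)$ be the upper and lower limits of $\Lambda_t(\lambda)$ as $t\to\infty$. Put $H(\lambda)=\EE\exp\{-\lambda(\|Z\|^{-p}-1)\}$. From \eqref{UD2}, \eqref{Sigma} and $T(t)\Rightarrow Z$ we get
\begin{equation}\label{sandwich}
H((1+\eta)\lambda)-e^{-c\lambda}\le\Lambda^-(\lambda)\le\Lambda^+(\lambda)\le H((1-\eta)\lambda)+3e^{-c\lambda}.
\end{equation}

By \eqref{elem} and \eqref{mecke}, $\Lambda_t(a\lambda)\ge\Lambda_{at}(\lambda)/a$ for $a\ge1$. Thus $\Lambda^+(a\lambda)\ge\Lambda^+(\lambda)/a$, and in particular $\Lambda^+(\lambda)\ge\Lambda^+(1)/\lambda$. Moreover $\Lambda^+(1)>0$, by \eqref{Sigma}, \eqref{UD} and $\PP\{Z\neq0\}>0$. So the exponential terms in \eqref{sandwich} are $o(\Lambda^+(\lambda))$. With $a=(1+\eta)/(1-\eta)$ we obtain
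\[
\Lambda^+(\lambda)\le a\Lambda^+(a\lambda)\le a\big(H((1+\eta)\lambda)+3e^{-c\lambda}\big)\le a\big(\Lambda^-(\lambda)+4e^{-c\lambda}\big).
\]
As $\eta$ is arbitrary, $\Lambda^-(\lambda)/\Lambda^+(\lambda)\to1$ when $\lambda\to\infty$.

Apply Lemma \ref{tauber}(ii) to the law of $\phi(\lambda^{1/p}/R)$ on $\{R>0\}$, divided by $\Lambda^+(\lambda)$. For every $\varepsilon\in(0,1)$ and all sufficiently large $\lambda$, the limit points as $y\to\infty$ of
\[
\frac{G(y)}{\Lambda^+(\lambda)\,\phi(\lambda^{1/p}/y)}
\]
lie in $[1-\varepsilon,1+\varepsilon]$. Fix $s>0$, use this for $\lambda$ and for $s^p\lambda$, and divide. All limit points of $f_r(s)$ as $r\to0$ lie within a factor $(1+\varepsilon)/(1-\varepsilon)$ of $\Lambda^+(\lambda)/\Lambda^+(s^p\lambda)$. Hence $f_r(s)$ converges for every $s$. So $\phi$ is regularly varying, with an index $\alpha\in[0,p]$ by \eqref{elem}.

The same comparison shows that $\Lambda^+$ is regularly varying at infinity with index $-\alpha/p$. With \eqref{sandwich}, this gives the formula of Theorem \ref{ident}(iii).
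\end{proof}

\begin{proof}[Proof of Proposition \ref{radial} for $p=1$]
Put $z=\EE Z$ and $c=1-\EE\|Z\|^2$. Since $Z$ is not constant, $\|z\|^2<\EE\|Z\|^2\le1$. Let $K(r)=\EE[r\xi e^{-rR}]$. Then $\|K(r)\|\le r\phi'(r)$, and $\|rK'(r)\|\le C\phi(r)$ by \eqref{elem}. We use
\[
V^{-1}=\int_0^\infty e^{-rV}dr,\qquad V^{-2}=\int_0^\infty re^{-rV}dr,
\]
and the identity $V(t)^2-\|S(t)\|^2=\sum_{i\neq j}(R_iR_j-\langle\xi_i,\xi_j\rangle)$. The Mecke formula gives
\begin{align*}
\EE T(t)&=t\int_0^\infty e^{-t\phi(r)}K(r)\frac{dr}r,\\
\EE\big[1-\|T(t)\|^2;V(t)>0\big]&=t^2\int_0^\infty e^{-t\phi(r)}\big((r\phi'(r))^2-\|K(r)\|^2\big)\frac{dr}r .
\end{align*}
As $T(t)$ is bounded and converges in law, the left sides tend to $z$ in norm and to $c$. The second integrand is non-negative, so \eqref{karamata} yields
\begin{equation}\label{second}
\int_0^r\big((w\phi'(w))^2-\|K(w)\|^2\big)\frac{dw}w=\Big(\frac c2+o(1)\Big)\phi(r)^2,\qquad r\to0 .
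\end{equation}

Let $f_r\to f$ along a sequence, with $f$ non-constant. By Lemma \ref{local}, $K(rs)/\phi(r)\to z\,sf'(s)$. Subtract \eqref{second} at $r$ from \eqref{second} at $rs$, divide by $\phi(r)^2$ and pass to the limit:
\[
(1-\|z\|^2)\int_1^swf'(w)^2\,dw=\frac c2\big(f(s)^2-1\big).
\]
Differentiating and dividing by $f'(s)>0$, we find $sf'(s)=\alpha f(s)$ with $\alpha=c/(1-\|z\|^2)<1$. Thus $f(s)=s^\alpha$, and (C) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{joint}]
Fix $\ell$ with $\|\ell\|\le1$, and put $\kappa_k(r)=\EE[(rA)^ke^{-(rR)^p}]$. Lemma \ref{apriori} applies with $q(a)=a^k$. Moreover
\[
r\kappa_k'(r)=k\kappa_k(r)-p\,\EE\big[(rA)^k(rR)^pe^{-(rR)^p}\big].
\]
Together with \eqref{elem} this gives, with $C$ depending on $k$,
\begin{equation}\label{kappa}
|\kappa_k(r)|+|r\kappa_k'(r)|+\int_0^r|\kappa_k(w)|\frac{dw}w\le C\phi(r).
\end{equation}

We prove by induction on $k$ that $\kappa_k(r)/\phi(r)$ has a limit $\beta_k$ as $r\to0$, and that $\beta_k$ depends only on $p$, $\alpha$ and the law of $\ell(Z)$. Let $\pi$ run over the partitions of $\{1,\ldots,k\}$, and let $|\pi|$ be the number of blocks. Expanding the power gives
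\[
\EE\big[(r\ell(S(t)))^ke^{-(rV(t))^p}\big]=e^{-t\phi(r)}\sum_\pi\prod_{I\in\pi}t\kappa_{|I|}(r).
\]
Integrate against $dr/r$, which is legitimate because $\|T(t)\|\le\tau(t)$. Writing $t=1/\phi(r)$ and rescaling the variable of integration, we get
\begin{equation}\label{moments}
c_k\EE[\ell(T(t))^k]=\sum_\pi\int_0^\infty e^{-f_r(s)}\prod_{I\in\pi}\frac{\kappa_{|I|}(rs)}{\phi(r)}\,\frac{ds}s .
\end{equation}
By Lemma \ref{expo}, the left side tends to $c_k\EE[\ell(Z)^k]$.

Consider a partition with $j\ge2$ blocks; there is none if $k=1$. By the induction hypothesis its integrand tends to $e^{-s^\alpha}s^{j\alpha}\prod_I\beta_{|I|}$, locally uniformly. By \eqref{kappa}, the range $s\notin[\delta,1/\delta]$ contributes at most
\[
C\int_{\{x<f_r(\delta)\}\cup\{x>f_r(1/\delta)\}}x^{j-1}e^{-x}\mu_r(dx).
\]
Here $\mu_r$ is the image under $f_r$ of $|\kappa_{|I|}(rs)|\,ds/(s\phi(r))$ for one block $I$, so that $\mu_r(0,x]\le Cx$. This bound tends to zero when first $r\to0$ and then $\delta\to0$. Hence the term of $\pi$ converges to $\alpha^{-1}\Gamma(j)\prod_I\beta_{|I|}$.

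It follows that the one remaining term of \eqref{moments}, namely $t\int e^{-t\phi(w)}\kappa_k(w)\,dw/w$, also converges. Its limit depends only on $p$, $\alpha$ and the law of $\ell(Z)$. Lemma \ref{local}, with $f(s)=s^\alpha$, completes the induction.

Now take $r=s/a_m$ with $s>0$ fixed, so that $m\phi(r)\to s^\alpha$. Then $\EE e^{-(rV_m)^p}=(1-\phi(r))^m\to e^{-s^\alpha}$. So $V_m/a_m\Rightarrow W$ with $0<W<\infty$ almost surely, and the pairs $(T_m,V_m/a_m)$ are tight. Furthermore,
\begin{align*}
\EE\big[(r\ell(S_m))^ke^{-(rV_m)^p}\big]
&=\sum_\pi\frac{m!}{(m-|\pi|)!}(1-\phi(r))^{m-|\pi|}\prod_{I\in\pi}\kappa_{|I|}(r)\\
&\to e^{-s^\alpha}\sum_\pi s^{\alpha|\pi|}\prod_{I\in\pi}\beta_{|I|}.
\end{align*}
The same formula for $2k$ shows that the variables on the left are bounded in $L^2$. So for every limit point $(Z,W)$ of $(T_m,V_m/a_m)$, the last expression equals $\EE[(sW\ell(Z))^ke^{-(sW)^p}]$.

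By the uniqueness theorem for Laplace transforms, these quantities determine $\EE[\ell(Z)^k\mid W]$ for all $k$. By Lemma \ref{expo}, the conditional law of $\ell(Z)$ given $W$ has an exponential moment almost surely, so it is determined by its moments. Thus the law of $(\ell(Z),W)$ is determined for every $\ell$, and so is the law of $(Z,W)$. The pairs $(T_m,V_m/a_m)$ therefore converge, and the proposition holds with $Y=WZ$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slow}]
On an enlarged probability space we may write $R_i=Q(\upsilon_i)$, where the pairs $(\xi_i,\upsilon_i)$ are i.i.d., $\upsilon_i$ is uniform on $(0,1)$, and $Q(v)=\inf\{x\ge0:G(x)\le v\}$. Let $\theta_m=\xi_j/R_j$, where $j\le m$ minimizes $\upsilon_j$. This is the direction of a largest vector, as used in \cite{Liu}.

Both $R$ and $R^p$ have slowly varying tails. For non-negative variables with such a tail, the ratio of the sum to the maximum tends to one in probability (\cite{Darling}, \cite[\S8.15]{BGT}). Hence $T_m-\theta_m\to0$ in probability.

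Let $\chi\ge0$ be bounded and continuous on $\BB$, and put $k(v)=\EE[\chi(\xi_1/R_1)\mid\upsilon_1=v]$. By Scheff\'e's lemma, uniformly for $t\in[m,m+1]$,
\[
\EE\chi(\theta_m)=\int_0^1m(1-v)^{m-1}k(v)\,dv=\int_0^1te^{-tv}k(v)\,dv+o(1).
\]
By \eqref{karamata}, this tends to a number $c$ if and only if $v^{-1}\int_0^vk(y)\,dy\to c$ as $v\to0$. Since $k$ is bounded and $G(x-)/G(x)\to1$, it is equivalent to require this only along the values $v=G(x)$, $x\to\infty$. For these values the mean of $k$ equals $\EE[\chi(\xi/R)\mid R>x]$. So $\theta_m$ converges in law if and only if the conditional laws in Definition \ref{defrv} converge, and the two limits coincide.
\end{proof}

\end{document}
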